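# Recovery Thresholds for General Community Detection in Sparse Multi-relational Networks with $k$-wise Independent Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $T$ stochastic block models on $n$ nodes that share a fixed number of communities of linear size. Each layer has expected degrees at most $d$. The connectivity matrices are unknown and may be assortative or disassortative, subject to a fixed average separation between communities. We assume only that any $k$ of the layers are independent given the labels. If $\min(k,n)Td^2\to0$, we show that in the worst case no estimator beats random guessing, whatever its running time. If $\log n\le k\le n^{1/2-\varepsilon}$ and $T\ge kn^\varepsilon$, we recover the communities and their number exactly as soon as $kTd^2$ exceeds a constant. For all $20\log n\le k\le T$ with $T\gg\log n$, we match the lower bound on $d$ up to a logarithmic factor. In particular, the $T^{-1/2}$ degree requirement of methods that sum squared adjacency matrices, a conjectured computational barrier for independent layers, is up to logarithmic factors a statistical barrier when $k$ is polylogarithmic.

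## 1. Introduction

A multi-relational network records several kinds of links, or several snapshots of one kind, on a common set of nodes. A single layer is often too sparse to reveal any communities, so the layers have to be pooled. Two features make pooling difficult. Some layers may be assortative and others disassortative, so that their signals cancel when added. The layers may also be dependent.

Bhattacharyya and Chatterjee [4] asked for optimal recovery conditions in the presence of both features. They proposed spectral clustering of the sum of squared adjacency matrices and, for a fixed separation between communities, put forward $Td\to\infty$ as the recovery condition. In their model the connectivity matrices form a stochastic process, and the layers are mutually independent given that process and the labels.

For mutually independent layers the picture has since become clearer. With assortative layers, information accumulates linearly in $T$ [15]. For general layers, Lei and Lin [10] proved that the sum of squares with its diagonal removed succeeds when $Td^2$ exceeds a logarithmic factor. They asked whether $\sqrt T$ is the correct price for dropping assortativity. Lei, Zhang and Zhu [12] showed, in a two-block model with $nd\to\infty$, that the price is not statistical: maximum likelihood succeeds when $Td\to\infty$. They also showed that the price is computational if the low-degree conjecture holds.

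Work on dependent layers has mostly specified the form of the dependence. Examples are interaction sequences that are independent across node pairs [3] and multivariate probit models [17].

Here we leave the form of the dependence open. We assume that every set of $k$ layers has exactly the law it would have under independence, and nothing more. The case $k=1$ allows any coupling of the layers, and $k=T$ is the usual model. We ask how sparse the layers can be as a function of $k$.

### 1.1. Contributions

Put $k_*=\min(k,n)$. The number of communities, their proportions and their separation are held fixed. The critical degree is then governed by
$$
d_*=(k_*T)^{-1/2}.
$$

- **(a)** If $d/d_*\to0$, no estimator beats random guessing in the worst case. This holds for all $k\le T$ and uses no computational hypothesis (Theorem 4.1).
- **(b)** If $\log n\le k\le n^{1/2-\varepsilon}$ and $T\ge kn^\varepsilon$, then $d\ge Cd_*$ suffices for exact recovery with general unknown connectivity matrices (Theorem 4.2). In this range, a constant factor in $d$ separates almost no information from exact recovery.
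- **(c)** If $T\ge kn^\varepsilon$ and $k$ lies between a large constant and $\log n$, the threshold is $n^{\Theta(1/k)}d_*$ up to constants. So the order $\log n$ in (b) cannot be lowered.
- **(d)** For all $20\log n\le k\le T$ with $T\gg\log n$, consistent recovery is possible when $d\gg d_*\log(en/k_*)$ (Theorem 4.4).
- **(e)** For polynomially many, polynomially sparse layers and $k$ a large multiple of $\log n$, spectral clustering of the sum of squares is within a factor of order $\log n$ in $d$ of the best possible estimator. If the layers do not cancel on average, $Td\gg\log n$ still suffices (Proposition 4.5).

Thus neither limited independence nor cancellation between layers alone forces the $\sqrt T$ rate, but together they do. The estimators in (b) and (d) are not claimed to run in polynomial time.

Several ingredients have precedents.

- Random graphs with $k$-wise independent edges were studied by Alon and Nussboim [2], who transferred spectral bounds through trace moments, as we do.
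- Our lower bound uses the classical link between limited independence and the absence of short parity relations [1]. It also uses the counting of even covers [5] and the planting of exchangeable decoys, as in [18].
- The expression $kTd^2$ has the form of the trade-offs between signal and running time known for random XOR and tensor PCA [13, 16, 20]. An analogy between low-degree bounds and limited independence is discussed in [8].
- Our first estimator builds on self-avoiding path statistics [7, 14]. Our second is a bias-corrected least squares estimator in the spirit of [9], analyzed with Kikuchi matrices [20] and row pruning [6].

### 1.2. Structure of the paper

Section 2 defines the model, Section 3 the algorithms, and Section 4 states the results. Section 5 lists what remains open. The proofs are in Appendices A–C.

## 2. Multi-relational Network Data and Model

### 2.1. Data and notation

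We observe symmetric matrices $A^{(1)},\dots,A^{(T)}\in\{0,1\}^{n\times n}$ with zero diagonals. We write $[n]=\{1,\dots,n\}$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$. The matrix $\langle A\rangle$ is $A$ with its diagonal set to zero. The vectors $\mathbf e_1,\dots,\mathbf e_T$ are the standard basis of $\mathbb R^T$.

### 2.2. Multilayer stochastic block model with $k$-wise independent layers

Fix $K\ge2$, a constant $\pi_0>0$, and a probability vector $\pi$ on $[K]$ with all $\pi_a\ge\pi_0$. The labels $z_1,\dots,z_n$ are i.i.d. with law $\pi$. Let $0<d\le n$ and let $W_1,\dots,W_T\in[0,1]^{K\times K}$ be symmetric. Under the *independent model* $\mathbb P^{\rm ind}$, the variables $A^{(t)}_{ij}$, for $i<j$ and $t\in[T]$, are independent given $z$, with
$$
\mathbb P^{\rm ind}\big(A^{(t)}_{ij}=1\mid z\big)=\frac dn\,W_t(z_i,z_j). \tag{2.1}
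$$

**Definition 2.1.** Let $1\le k\le T$. A joint law of the labels and layers is a *$k$-wise independent multilayer block model* if the labels are i.i.d. with law $\pi$ and, given $z$, every set of at most $k$ layers has the same law as under $\mathbb P^{\rm ind}$.

A statistic has *order at most $k$* if it is a sum of functions, each depending only on $z$ and on at most $k$ layers. Such a statistic has the same expectation under every $k$-wise independent model as under $\mathbb P^{\rm ind}$.

### 2.3. Community structure

For a fixed $\lambda>0$ we assume
$$
\frac1T\sum_{t=1}^T\sum_{c=1}^K\big(W_t(a,c)-W_t(b,c)\big)^2\ge\lambda\qquad\text{for all }a\ne b. \tag{2.2}
$$
This holds whenever the smallest eigenvalues of the $W_t^2$ average at least $\lambda/2$, which is the type of condition used in [4]. It does not restrict the signs of the eigenvalues.

Let $\mathcal P_k(d,\lambda)$ be the set of all $k$-wise independent models, over all $(W_t)$ satisfying (2.2). Random connectivity matrices that are independent of $z$ are covered by conditioning on them, on the event that (2.2) holds.

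For $\hat z\in[K]^n$, let $\operatorname{err}(\hat z,z)$ be the fraction of misclassified nodes, minimized over relabelings. To measure any advantage over guessing, we use the overlap
$$
\operatorname{ov}(\hat z,z)=\max_{a,b\in[K]}\Big|\frac1n\sum_{i}\mathbf 1\{\hat z_i=b\}\big(\mathbf 1\{z_i=a\}-\pi_a\big)\Big|.
$$
It tends to zero for an estimator that ignores the data. It is at least $\pi_0/2-o_P(1)$ for a consistent estimator.

## 3. Community Detection Algorithms

### 3.1. Paths with paired layers

An entry of $\sum_t\langle (A^{(t)})^2\rangle$ counts paths of length two whose edges lie in the same layer. Using a layer twice removes its unknown sign. We instead use paths of length proportional to $k$, and allow the two edges from a layer to be far apart on the path. The large number of such pairings produces the factor $k$ in the threshold.

Given $\varepsilon\in(0,1/2)$, let $J$ be the smallest odd integer with $J\ge40/\varepsilon$, and put
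$$
N=\Big\lfloor\frac{\pi_0n}{4J}\Big\rfloor,\qquad m=\Big\lfloor\frac k{4J}\Big\rfloor-1,\qquad L=4m+4,\qquad \mu_0=\pi_0^2\sqrt{\lambda mT}.
$$
Let $U\subset[n]$, and let $o=(i,j)$ and $o'=(i',j')$ consist of four distinct nodes of $U$.

- The first $JN$ nodes of $[n]$ other than these four are called *columns*.
- The first $2JN$ remaining nodes of $U$ are grouped into consecutive ordered pairs, called *rows*. There are enough of them if $|U|\ge3JN+4$.
- The columns and rows are divided, in order, into $J$ *pools*, each with $N$ columns and $N$ rows.

For $\alpha\in\mathbb R^T$, a column $v$, and a pair $x=(u,u')$ that is a row or one of $o,o'$, put
$$
X_\alpha(\{x,v\})=\frac nd\sum_t\alpha_t\big(A^{(t)}_{uv}-A^{(t)}_{u'v}\big).
$$
A *path* in a pool is a sequence $\gamma=(x_0,\dots,x_L)$ with $x_0=o$ and $x_L=o'$. Its odd positions hold distinct columns of the pool, and its interior even positions hold distinct rows of the pool. Its $l$-th edge is $\gamma_l=\{x_{l-1},x_l\}$.

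Let $g\sim N(0,I_T)$ and let $s,s'$ be uniform on $[T]$, all independent. Set
$$
\alpha_1=\alpha_{L/2}=\mathbf e_s,\qquad \alpha_{L/2+1}=\alpha_L=\mathbf e_{s'},\qquad \alpha_l=g\ \text{ at the other $4m$ positions}.
$$
Define
$$
X_\gamma=\mathbb E_{g,s,s'}\prod_{l=1}^LX_{\alpha_l}(\gamma_l). \tag{3.1}
$$
Let $Y_p$ be the average of $X_\gamma$ over the paths in pool $p$, and let $\hat Y_U(o,o')$ be the median of $Y_1,\dots,Y_J$. The Gaussian expectation keeps only terms in which each layer occurs an even number of times among the $4m$ Gaussian positions. Hence each monomial of $Y_p$ involves at most $2m+2=L/2$ layers.

> **Algorithm 1: Recursive splitting by paths with paired layers.**
> **Input:** the layers and $d,k,\lambda,\pi_0,\varepsilon$. **Output:** a partition of $[n]$.
> Apply the following steps, starting from $U=[n]$.
> 1. If $|U|<3JN+4$, output $U$ as a community and stop processing it.
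> 2. For distinct $i,j\in U$, compute $\hat D(i,j)=\max_{o'}|\hat Y_U((i,j),o')|$. Let $\hat D_{\max}$ be the largest of these values.
> 3. If $\hat D_{\max}\le\mu_0^{4m}/\log n$, output $U$ as a community and stop processing it.
> 4. Join $i$ and $j$ whenever $\hat D(i,j)\le\hat D_{\max}/\log n$. If the resulting graph on $U$ is connected, output $U$. Otherwise process each component.

### 3.2. Bias-corrected least squares

For $u,v,u',v'\in\mathbb R^n$, define
$$
\mathcal S(u,v,u',v')=\sum_t\ \sum_{i,j,i',j':\ \{i,j\}\ne\{i',j'\}}A^{(t)}_{ij}A^{(t)}_{i'j'}\,u_iv_ju'_{i'}v'_{j'}.
$$
This form uses every pair of distinct edges in a layer, whereas the squared adjacency matrix uses only adjacent pairs.

> **Algorithm 2: Bias-corrected least squares.**
> **Input:** the layers and $K,\pi_0$. **Output:** $\hat z\in[K]^n$.
> For $y\in[K]^n$, let $\mathbf 1_a$ and $n_a$ be the indicator and the size of its $a$-th class. Among all $y$ with $\min_an_a\ge\pi_0n/2$, return one that maximizes
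> $$\Phi(y)=\sum_{a,b}\frac{\mathcal S(\mathbf 1_a,\mathbf 1_b,\mathbf 1_a,\mathbf 1_b)}{n_an_b}.$$

### 3.3. Spectral clustering

For comparison we record an untrimmed version of the methods of [4, 10].

> **Algorithm 3: Spectral clustering of an aggregate.**
> **Input:** a symmetric $n\times n$ matrix $S$ and $K$. **Output:** $\hat z\in[K]^n$.
> Compute the best rank-$K$ approximation of $S$, and cluster its rows by a constant-factor approximate $K$-means algorithm.

## 4. Theoretical Justification

Throughout, $K,\pi,\pi_0,\lambda$ and $\varepsilon\in(0,1/2)$ are fixed, and constants may depend on them. The parameters $T$, $k$ and $d$ may depend on $n$.

### 4.1. A lower bound for all estimators

**Theorem 4.1.** Let $\lambda\le\pi_0^2/8$ and $\eta>0$. There is $c>0$ such that the following holds for all large $n$. Suppose that either

- (a) $k_*Td^2\le c$, or
- (b) $T\ge n^\varepsilon$ and $k_*Td^2\le c\,n^{c/k}$.

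Then every estimator $\hat z$ satisfies
$$
\inf_{\mathbb P\in\mathcal P_k(d,\lambda)}\mathbb E\operatorname{ov}(\hat z,z)\le\eta .
$$

The proof uses only two connectivity matrices, one assortative and one disassortative, both of full rank. The bound on $\lambda$ ensures that they satisfy (2.2). The dependence comes from unobserved node attributes that persist across layers. They leave no trace in any $k$ layers, yet in all $T$ layers together they cannot be told apart from the communities.

**Remark.** If $k_*=o(T)$, one can choose $d$ with $Td\to\infty$ and $k_*Td^2\to0$. So $Td\to\infty$ can be a sufficient condition only when $k_*$ is of order $T$. This applies even to independent layers when $T\gg n$. Hence the sufficiency statement in [4, Theorem 4.1] requires an additional lower bound on $d$.

### 4.2. Exact recovery at the threshold

**Theorem 4.2.** There is a constant $C_1$ such that, if
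$$
C_1\le k\le n^{1/2-\varepsilon},\qquad T\ge kn^\varepsilon,\qquad kTd^2\ge C_1n^{C_1/k},
$$
then under every $\mathbb P\in\mathcal P_k(d,\lambda)$, Algorithm 1 returns the true partition with probability at least $1-C_1/n$.

**Remark.** For $k\ge\log n$, the factors $n^{c/k}$ and $n^{C_1/k}$ are bounded, so Theorems 4.1 and 4.2 match up to a constant. Algorithm 1 is not given $K$, so it also finds the number of communities.

### 4.3. Consistency for all larger $k$

For a 4-linear form on $\mathbb R^n$, let $\|\cdot\|_\square$ be the maximum of its absolute value over $u,v,u',v'\in[-1,1]^n$. The next inequality needs no block structure.

**Theorem 4.3.** Let the layers be $k$-wise independent random graphs, each having independent edges with probabilities at most $d/n$. Let $\ell\in[n]$, and suppose that
$$
q:=2\lceil\ell\log(3en/\ell)\rceil\le k,\qquad \delta:=\sqrt{\frac qT}\Big(1+\frac1{\ell d}\Big)\le1 .
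$$
Then $\mathbb E\|\mathcal S-\mathbb E\mathcal S\|_\square\le C\sqrt\delta\;Tn^2d^2$ for an absolute constant $C$.

**Theorem 4.4.** Suppose that $20\log n\le k\le T$, that $T/\log n\to\infty$, and that
$$
\frac{k_*Td^2}{\log^2(en/k_*)}\to\infty .
$$
Then Algorithm 2 satisfies $\sup_{\mathbb P\in\mathcal P_k(d,\lambda)}\mathbb E\operatorname{err}(\hat z,z)\to0$.

**Remark.** Let $\lambda\le\pi_0^2/8$, $T\asymp n^a$, $k\asymp n^b$ and $d\asymp n^{-\beta}$, with $0<b\le a$. By Theorems 4.1 and 4.4, uniformly consistent recovery is possible if $2\beta<a+\min(b,1)$. If $2\beta>a+\min(b,1)$, no estimator is guaranteed to beat guessing. When $k$ is at least of order $n$, the logarithm in Theorem 4.4 is bounded, and the two theorems again give the same order of $d$.

### 4.4. Near-optimality of the sum of squares

**Proposition 4.5.** Let $d\le n^{-\varepsilon}$, $T\le n^{1/\varepsilon}$ and $k\ge2\lceil\log n\rceil$. For models in $\mathcal P_k(d,\lambda)$, Algorithm 3 satisfies $\mathbb E\operatorname{err}(\hat z,z)\to0$ uniformly in each of the following cases.

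- (a) $S=\sum_t\langle(A^{(t)})^2\rangle$ and $Td^2/\log n\to\infty$.
- (b) $S=\sum_tA^{(t)}$, the rows of $T^{-1}\sum_tW_t$ are separated by a fixed positive distance, and $Td/\log n\to\infty$.

**Remark.** For $k$ of order $\log n$, part (a) succeeds when $d\gg\sqrt{\log n/T}$, while every estimator fails when $d\ll1/\sqrt{T\log n}$. In this model, therefore, the question of Lei and Lin has a positive answer that rests on no conjecture.

## 5. Conclusion and Future Works

With general connectivity and $k$-wise independent layers, recovery is governed by $\min(k,n)Td^2$ once $k$ is at least logarithmic. For $T\le n$, the square-root and linear rates in $T$ are the two ends of this one condition, up to logarithmic factors.

Three questions remain open.

- Outside the ranges noted after Theorems 4.2 and 4.4, our bounds on $d$ differ by a logarithmic factor.
- For bounded $k$, we have not found the constant in the exponent $\Theta(1/k)$.
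- We have not determined how the threshold depends on a vanishing $\lambda$ or a growing $K$.

## Appendix A. Proof of Theorem 4.1

Put
$$
\psi(a,b)=\frac{\pi_0}2\Big(\frac{\mathbf 1\{a=b\}}{\pi_a}-1\Big),\qquad W^\pm=\frac{1\pm\psi}2 .
$$
Then $\psi$ is symmetric, $|\psi|\le1/2$, and $\sum_b\psi(a,b)\pi_b=0$. Any sequence with values in $\{W^+,W^-\}$ satisfies (2.2) with $\lambda=\pi_0^2/8$.

Fix an integer $R\ge2$ with $K^2/\sqrt R\le\eta/4$, and let $\Lambda=3^R$. A *colored edge* is a pair $e=(\{i,j\},t)$, whose color is the layer $t$. Let $H$ contain each colored edge independently with probability $\Lambda d/(2n)$. For small $c$ both hypotheses give $d\le1$, so this is a probability when $n$ is large.

**Step 1: cores.** A *core* is a nonempty set of colored edges in which every node and every color that occurs does so at least twice. It is *tight* if each occurs exactly twice. Call $H$ *good* if all its cores with at most $2k$ colors are tight. We claim that $\mathbb P(H\text{ is not good})\le\eta/2$ for small $c$ and large $n$.

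A core with $f$ edges, $v$ nodes and $u$ colors has $v\le f$ and $u\le f/2$. It is tight exactly when both are equalities. The expected number of such cores in $H$ is at most
$$
\binom nv\binom Tu\frac{(uv^2/2)^f}{f!}\Big(\frac{\Lambda d}{2n}\Big)^f
\le\Big(\frac{4\Lambda d\,v\sqrt{uT}}f\Big)^f\Big(\frac vn\Big)^{f-v}\Big(\frac uT\Big)^{f/2-u}.
$$
For $u\le2k$ we have $uv^2/f^2\le\min(u,v/2)\le2k_*$. So the expectation is at most
$$
\xi^f\Big(\frac vn\Big)^{f-v}\Big(\frac uT\Big)^{f/2-u},\qquad \xi:=6\Lambda\sqrt{k_*Td^2}. \tag{A.1}
$$

Suppose first that $k_*Td^2\le ec$. This covers (a), and also (b) when $k>\log n$. The sum of (A.1) over all $f,v,u$ is at most $\sum_{f\ge2}f^2\xi^f$, which is at most $\eta/2$ for small $c$.

It remains to treat (b) with $k\le\log n$. Take $c\le\min\{\varepsilon/20,(6\Lambda)^{-2}\}$. Then $\xi\le n^{c/(2k)}$, and $u/T\le n^{-\varepsilon/2}$ for large $n$.

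- For non-tight cores with $f\le8k$, (A.1) is at most $n^{4c}\max(8k/n,\,n^{-\varepsilon/4})$. There are at most $(8k)^3$ triples $(f,v,u)$.
- For $f>8k$ we have $f/2-u\ge f/4$, so (A.1) is at most $(n^{c/2-\varepsilon/8})^f$.

Both contributions sum to $o(1)$, which proves the claim.

Call two colored edges adjacent if they share a node or a color. The connected components of a core are cores. A *circuit* is a connected core of $H$ with at most $k$ colors.

If $H$ is good, distinct circuits $Q,Q'$ share no node and no color. Indeed, $Q\cup Q'$ is tight, so both edges at any node or color of $Q$ already lie in $Q$. Hence $Q$, and likewise $Q'$, is a component of $Q\cup Q'$.

**Step 2: the construction.** For $h\in[R]$, let $y^h\in[K]^n$ have i.i.d. entries with law $\pi$, and let $s^h\in\{\pm1\}^T$ be uniform. All are independent of one another and of $H$. The true labels are $z=y^1$, and the true connectivity matrices are $W_t=W^{s^1_t}$. For $e=(\{i,j\},t)$, put
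$$
\chi^h_e=s^h_t\,\psi(y^h_i,y^h_j),\qquad q_e=\Lambda^{-1}\prod_{h=1}^R(1+\chi_e^h)\le2^{-R}.
$$
We attach a bit $b_e$ to each $e\in H$. The observed network consists of the edges with $b_e=1$.

If $H$ is not good, the bits are independent with means $(1+\chi^1_e)/\Lambda$.

If $H$ is good, the bits outside the circuits are independent with means $q_e$. Independently for each circuit $Q$, the bits on $Q$ have the mass function
$$
\prod_{e\in Q}q_e^{b_e}(1-q_e)^{1-b_e}+(\tau_Q^{-1}-1)\prod_{e\in Q}q_e(2b_e-1),
\qquad \tau_Q=\Big(1+\mathbb E\prod_{e\in Q}\chi^1_e\Big)^{R-1}. \tag{A.2}
$$
Here the expectation is over labels and signs with $Q$ fixed, so $\tau_Q\ge2^{1-R}$ depends only on $Q$.

We check that (A.2) is a mass function. Its second term vanishes when summed over any one bit, so the total mass is one. If all bits equal one, its value is $\tau_Q^{-1}\prod q_e>0$. Otherwise, the ratio of the second term to the first is at most $2^{R-1}\max_eq_e/(1-q_e)\le1$ in absolute value.

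For good $H$ and any $F\subset H$, it follows that
$$
\mathbb P\big(b_e=1\ \forall e\in F\mid H,(y^h,s^h)_{h\le R}\big)=\prod_{e\in F}q_e\prod_{\text{circuits }Q\subset F}\tau_Q^{-1}. \tag{A.3}
$$

**Step 3: exact $k$-wise independence.** Let $H$ be good, and let $F\subset H$ use at most $k$ colors. For nonempty $F'\subset F$, the expectation $\mathbb E\prod_{e\in F'}\chi^h_e$ vanishes unless $F'$ is a core. To see this, integrate out a label or a sign that occurs only once.

The cores in $F$ are exactly the nonempty unions of circuits in $F$, and distinct circuits involve independent variables. Therefore
$$
\mathbb E\prod_{e\in F}(1+\chi_e^h)=\prod_{\text{circuits }Q\subset F}\Big(1+\mathbb E\prod_{e\in Q}\chi^h_e\Big).
$$
Averaging (A.3) over $(y^h,s^h)$ for $h=2,\dots,R$ thus cancels the factors $\tau_Q^{-1}$, and leaves $\prod_{e\in F}(1+\chi^1_e)/\Lambda$.

These probabilities determine the joint law of the bits in any $k$ layers. So, given $(z,s^1,H)$, those bits are independent with means $(1+\chi^1_e)/\Lambda$, whether or not $H$ is good. Averaging over $H$ gives exactly (2.1) on those layers. Hence, for each value of $s^1$, the conditional law of the labels and layers belongs to $\mathcal P_k(d,\lambda)$.

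**Step 4: symmetry.** For good $H$, the construction is symmetric in $h\in[R]$. Therefore
$$
\mathbb E\operatorname{ov}(\hat z,z)\le\frac\eta2+\frac1R\,\mathbb E\sum_h\operatorname{ov}(\hat z,y^h).
$$
Fix $a\in[K]$, and let $w_h=n^{-1/2}(\mathbf 1\{y_i^h=a\}-\pi_a)_{i\le n}$. The Gram matrix $\Gamma$ of $w_1,\dots,w_R$ has diagonal entries at most one, and its other entries have second moments at most $1/n$. Hence $\mathbb E\|\Gamma\|\le1+R/\sqrt n$.

Every vector $w$ with $|w|\le1$ satisfies $\sum_h|\langle w,w_h\rangle|\le\sqrt{R\|\Gamma\|}$. Apply this to $w=n^{-1/2}(\mathbf 1\{\hat z_i=b\})_i$ and sum over $a$ and $b$. For large $n$ we get
$$
\mathbb E\operatorname{ov}(\hat z,z)\le\frac\eta2+K^2\sqrt{\frac{1+R/\sqrt n}R}\le\eta .
$$
The same bound then holds conditionally on some value of $s^1$. $\qquad\blacksquare$

## Appendix B. Proof of Theorem 4.2

Here the constants $C,c$ do not depend on $C_1$, and we may assume that $n$ is large. Taking $C_1\ge12J$ gives $L\ge12$, $L\ge k/(2J)$ and $k/(12J)\le m\le T$.

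Fix a nonempty $I\subset[K]$ and four distinct nodes forming $o,o'$. Put $U=\{v:z_v\in I\}$. The columns are then deterministic. Let $\mathcal F$ be generated by the labels of the four nodes and by the indicators $\mathbf 1\{v\in U\}$ of all non-column nodes. Let $\mathcal E\in\mathcal F$ be the event that the four nodes lie in $U$ and that there are enough nodes to form the rows.

**In Steps 1–4 we work under $\mathbb P^{\rm ind}$, conditionally on $\mathcal F$, on the event $\mathcal E$.**

**Step 1: the mean.** The *type* of a column is its label, and the type $\zeta_x$ of a pair $x$ is its pair of labels. The types of the columns and rows are independent. Their laws are $\pi$ and $\nu=\pi_I\otimes\pi_I$, where $\pi_I$ is $\pi$ conditioned on $I$.

Let $M_\alpha:L^2(\pi)\to L^2(\nu)$ be the integral operator with kernel
$$
M_\alpha((a,a'),c)=\sum_t\alpha_t\big(W_t(a,c)-W_t(a',c)\big).
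$$
Write $M_t=M_{\mathbf e_t}$, so that $\|M_t\|\le1$. All atoms of $\pi$ and $\nu$ have mass at least $\pi_0^2$. Hence the kernel of any operator between these spaces is bounded by $\pi_0^{-2}$ times its norm.

Given $z$, the vectors $(X_{\mathbf e_t}(\{x,v\}))_{t\le T}$ are independent for different edges $\{x,v\}$. Each has independent coordinates, with means $M_t(\zeta_x,z_v)$ and variances $\sigma_t^2(\zeta_x,z_v)\le2n/d$. Integrating out the interior types along a path gives
$$
\mathbb EX_\gamma=\Sigma(\zeta_o,\zeta_{o'}),\qquad \Sigma=\mathbb E_g\,G_g^2,\qquad G_g=\frac1T\sum_tM_t(M_g^*M_g)^mM_t^* .
$$
The kernel $\Sigma((a,a'),\zeta)$ has the form $h(a,\zeta)-h(a',\zeta)$. Therefore
$$
D(a,a')=\max_{\zeta\in I^2}|\Sigma((a,a'),\zeta)|
$$
is a pseudometric on $I$. Put
$$
\mu_I=(\mathbb E\|M_g\|^{4m})^{1/(4m)},\qquad \mu=\max(\mu_I,\mu_0).
$$
If $|I|=1$, then $D=0$ and $\mu=\mu_0$.

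**Step 2: the size of the signal.** We claim that
$$
\mu=\mu_I\quad\text{and}\quad\max D\ge c\,\mu^{4m}\qquad\text{if }|I|\ge2. \tag{B.1}
$$
By (2.2), some entry of the kernel of $M_g$ is Gaussian with variance at least $\lambda T/K\ge\pi_0\lambda T$. The norm $\|M_g\|$ is at least $\pi_0^{3/2}$ times the absolute value of that entry. A standard normal variable has $L^{4m}$ norm at least $\sqrt m$. Hence $\mu_I\ge\mu_0$.

Let $\bar g$ be the projection of $g$ onto the span of the vectors $(W_t(a,c))_{t\le T}$. This span has dimension at most $K^2$, and $M_g=M_{\bar g}$. If $\varphi$ is a top right singular vector of $M_g$, Cauchy–Schwarz gives $\|M_g\|^2\le|\bar g|^2\sum_t\|M_t\varphi\|^2$. Thus
$$
\operatorname{tr}G_g\ge\|M_g\|^{2m}\,\frac1T\sum_t\|M_t\varphi\|^2\ge\frac{\|M_g\|^{2m+2}}{T|\bar g|^2}.
$$
By Hölder's inequality and the bound $\mathbb E|\bar g|^{4m}\le(K^2+4m)^{2m}$,
$$
\mathbb E\frac{\|M_g\|^{4m+4}}{|\bar g|^4}\ge\frac{\mu^{4m+4}}{(\mathbb E|\bar g|^{4m})^{1/m}}\ge\frac{\mu^{4m}\mu_0^4}{(K^2+4m)^2}\ge c\,T^2\mu^{4m}.
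$$
Since $\max D\ge\operatorname{tr}\Sigma\ge K^{-2}\,\mathbb E(\operatorname{tr}G_g)^2$, this proves (B.1).

**Step 3: two paths.** Put
$$
\vartheta=\frac1{d\sqrt{mT}}+\frac1n,\qquad\kappa=\frac1{Td}+\frac1n\le\vartheta .
$$
Call edges $1$ and $L$ of a path its *end* edges, edges $L/2$ and $L/2+1$ its *middle* edges, and the others *ordinary*.

Let $\gamma\ne\tilde\gamma$ be paths in one pool. Their intersection consists of a common initial segment with $a\ge0$ edges, a common final segment with $b\ge0$ edges, and $r\ge0$ *free* components. Each free component is a subpath of both paths, possibly a single vertex. If the paths share $f$ edges, they share $f+r$ interior vertices. For $\gamma=\tilde\gamma$, put $r=0$ and $f=L$.

Let $w$ be the number of middle edges of $\gamma$ that are shared, and define $\tilde w$ likewise for $\tilde\gamma$. We claim that
$$
|\mathbb EX_\gamma X_{\tilde\gamma}|\le C^{r+1}\mu^{8m}(Cn\vartheta)^f\,m^{(w+\tilde w)/2}. \tag{B.2}
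$$
We also claim that the bound may be multiplied by $\kappa/\vartheta$ when $w=\tilde w=0$ and $a+b\ge1$.

Represent $X_{\tilde\gamma}$ by (3.1) with independent copies $\tilde g,\tilde s,\tilde s'$, and fix all the auxiliary variables. Take the expectation over the network given $z$. Then integrate out the types of the vertices that lie on only one path.

Each path has at most $r+1$ stretches between shared components. Each stretch yields a kernel entry of a product of operators, which is at most $\pi_0^{-2}\prod_l\|M_{\alpha_l}\|$ in absolute value. A shared edge with weights $\alpha,\tilde\alpha$ yields a factor of absolute value at most
$$
V(\alpha,\tilde\alpha)=\pi_0^{-4}\|M_\alpha\|\|M_{\tilde\alpha}\|+\max_{\zeta,c}\Big|\sum_t\alpha_t\tilde\alpha_t\,\sigma_t^2(\zeta,c)\Big|.
$$

Given $\tilde g$, the sum $\sum_tg_t\tilde g_t\sigma_t^2$ is Gaussian with standard deviation at most $(2n/d)|\tilde g|$. Using $m\le T$ and $\mu^2\ge cmT$, we obtain
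$$
\begin{aligned}
\|V(g,\tilde g)\|_{4m}&\le C\mu^2+C(n/d)\sqrt{mT}\le Cn\vartheta\,\mu^2,\\
\|V(g,\mathbf e_t)\|_{4m}&\le C\mu+C(n/d)\sqrt m\le Cn\vartheta\sqrt m\,\mu .
\end{aligned}
$$

Exactly $4m$ factors depend on $g$, and exactly $4m$ depend on $\tilde g$. The expectation of the product of all these factors is at most the product of their $L^{4m}$ norms. To see this, split off the factors $V(g,\tilde g)$ by Hölder's inequality, use the independence of $g$ and $\tilde g$ on what remains, and apply Hölder's inequality again.

This accounts for $\mu^{8m}$ and for every shared edge that is ordinary in at least one path. A shared end edge contains $o$ or $o'$, so it is the same end edge of both paths. Each factor $\sqrt m$ above therefore belongs to a middle edge.

There remain $j\le4$ shared edges that are ordinary in neither path. Say that $j_0$ of them are middle edges of both. Each contributes $V(\mathbf e_t,\mathbf e_{\tilde t})\le C+(2n/d)\mathbf 1\{t=\tilde t\}$, where $t\in\{s,s'\}$ and $\tilde t\in\{\tilde s,\tilde s'\}$.

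Expand the product of these bounds. A term with $j'$ indicators imposes some number $\rho\le j'$ of independent equalities, which hold with probability $T^{-\rho}$. Each of the four variables occurs in at most two indicators, so $\rho\ge j'/2$. The equalities from end edges are independent, so $j'-\rho\le j_0$. Hence
$$
d^{-j'}T^{-\rho}=(Td^2)^{-(j'-\rho)}(Td)^{-(2\rho-j')}\le m^{j_0}\vartheta^{j'}.
$$
As $n\vartheta\ge1$, the expected product is at most $Cm^{j_0}(n\vartheta)^j$. If $j_0=0$, then $\rho=j'$, and the expected product is at most $C(n\kappa)^j$. This proves (B.2) and its refinement.

**Step 4: the variance.** Let $\gamma,\tilde\gamma$ be independent uniform paths in pool $p$. Describe their intersection by $a$ and $b$ and, for each free component, its length, its position in each path and its relative orientation. Given $\gamma$, such a description fixes $f+r$ interior vertices of $\tilde\gamma$. Its probability is at most $(N-L)^{-(f+r)}\le(C/n)^{f+r}$.

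By (B.2), the contribution of one description to $\mathbb EY_p^2/\mu^{8m}$ is at most
$$
C\,(C/n)^r\,\theta^f\,m^{(w+\tilde w)/2},\qquad\theta:=C\vartheta .
$$
For large $C_1$, the hypothesis on $kTd^2$ gives $\theta\le\frac12n^{-8/L}$. We distinguish four cases.

1. *No interior vertex is shared.* Then $X_\gamma$ and $X_{\tilde\gamma}$ are independent. These pairs contribute at most $(\mathbb EY_p)^2$ to $\mathbb EY_p^2$.

2. *$r=0$ and $1\le a+b<L/2$.* No middle edge is shared. By the refinement of (B.2), the total is at most $C(\kappa/\vartheta)\sum_{f\ge1}(f+1)\theta^f\le C\kappa$.

3. *$r=0$ and $a+b\ge L/2$, or $\gamma=\tilde\gamma$.* Equality of the paths has probability at most $(C/n)^{L-1}$. The total is at most $Cm^2(L\theta^{L/2}+n\theta^L)\le C/n$.

4. *$r\ge1$.* A free component with $\ell$ edges has at most $L$ positions in each path. At most $2\ell$ of them cover a middle edge, and those carry an extra factor of at most $m$. So the sum over one free component is at most
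$$
\frac Cn\sum_{\ell\ge0}\theta^\ell(L+2\ell m)^2\le\frac{CL^2}n .
$$
The sum over $(a,b)$ is at most $C(1+m^2L\theta^{L/2})\le C$. Since $L^2/n\to0$, summing over $r\ge1$ gives at most $CL^2/n$.

The hypotheses give $Td\ge\sqrt{T/k}\ge n^{\varepsilon/2}$ and $L^2/n\le n^{-2\varepsilon}$. We conclude that
$$
\mathbb E\big(Y_p-\Sigma(\zeta_o,\zeta_{o'})\big)^2\le Cn^{-\varepsilon/2}\mu^{8m}. \tag{B.3}
$$

**Step 5: transfer to $k$-wise independence.** Let $E_p=(Y_p-\Sigma(\zeta_o,\zeta_{o'}))/\mu^{4m}$. Under $\mathbb P^{\rm ind}$, the $E_p$ are independent given $\mathcal F$, because the pools are disjoint.

For a set $P$ of $(J+1)/2$ pools, the statistic $\mathbf 1_{\mathcal E}\prod_{p\in P}E_p^2$ has order at most $(J+1)L/2\le k$. By (B.3), its expectation under any $\mathbb P\in\mathcal P_k(d,\lambda)$ is therefore at most $(Cn^{-\varepsilon/2})^{(J+1)/2}$.

If the median of the $E_p$ exceeds $n^{-\varepsilon/8}$ in absolute value, then so does every $E_p$ in some such set $P$. Markov's inequality gives
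$$
\mathbb P\Big(\mathcal E,\ |\hat Y_U(o,o')-\Sigma(\zeta_o,\zeta_{o'})|>n^{-\varepsilon/8}\mu^{4m}\Big)\le2^J(Cn^{-\varepsilon/4})^{(J+1)/2}\le Cn^{-5}.
$$
Take a union bound over $I$ and the four nodes. With probability at least $1-C/n$, every community has at least $3JN+4$ nodes, and for every $I$ and all distinct $i,j\in U$,
$$
|\hat D(i,j)-D(z_i,z_j)|\le n^{-\varepsilon/8}\mu^{4m}. \tag{B.4}
$$

**Step 6: the recursion.** Work on this event, and suppose that the algorithm processes a set $U=\{v:z_v\in I\}$.

If $|I|=1$, then $\hat D_{\max}\le n^{-\varepsilon/8}\mu_0^{4m}$, so $U$ is output in step 3.

If $|I|\ge2$, then (B.1) and (B.4) give $\hat D_{\max}=(1+o(1))\max D\ge c\mu^{4m}$, so the algorithm reaches step 4. Any two nodes of one community are joined, so each component is a union of communities. Any two joined nodes satisfy $D(z_i,z_j)\le2\max D/\log n$. By the triangle inequality, two communities in the same component are at distance at most $2K\max D/\log n<\max D$. Hence there are at least two components.

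Induction on $|I|$ shows that the output is the true partition. $\qquad\blacksquare$

## Appendix C. Proofs of Theorems 4.3 and 4.4 and Proposition 4.5

**Lemma C.1.** Let $Z_1,\dots,Z_T$ be $k$-wise independent, centered, symmetric random matrices of dimension $\mathcal N$. Suppose that $\|Z_t\|\le B$ and $\|\sum_t\mathbb EZ_t^2\|\le\sigma^2$. If $q\ge2$ is even and $\log\mathcal N\le q\le k$, then
$$
\mathbb E\Big\|\sum_tZ_t\Big\|\le C(\sigma\sqrt q+Bq).
$$

*Proof.* Let $Z=\sum_tZ_t$, and let $Z'$ be the sum of mutually independent copies of the $Z_t$. The matrix Bernstein inequality [19, Theorem 1.4] states that
$$
\mathbb P(\|Z'\|\ge x)\le2\mathcal N\exp\Big(-\frac{x^2}{2\sigma^2+2Bx/3}\Big).
$$
Integrating gives $(\mathbb E\|Z'\|^q)^{1/q}\le C(\sigma\sqrt q+Bq)$. Each term of $\operatorname{tr}Z^q$ involves at most $k$ summands. Hence
$$
\mathbb E\|Z\|^q\le\mathbb E\operatorname{tr}Z^q=\mathbb E\operatorname{tr}Z'^q\le e^q\,\mathbb E\|Z'\|^q.\qquad\blacksquare
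$$

The next lemma is standard; compare [11].

**Lemma C.2.** Suppose that every community has at least $\pi_0n/2$ nodes. Let the $i$-th row of $\Theta$ depend only on $z_i$, with rows of different communities at distance at least $\rho$. Let the $i$-th row of $\hat\Theta$ depend only on $\hat z_i\in[K]$. If $\|\hat\Theta-\Theta\|_F^2=o(n\rho^2)$, then $\operatorname{err}(\hat z,z)\to0$.

*Proof.* All but $o(n)$ nodes have row error less than $\rho/2$. Two such nodes in different communities have different estimated labels. Every community contains such nodes, and there are only $K$ labels. So on these nodes $\hat z$ is a relabeling of $z$. $\qquad\blacksquare$

### Proof of Theorem 4.3

Let $\Omega=[n]\times\{1,2\}$. A *move* changes one coordinate of a tuple in $\Omega^\ell$ from $(i,a)$ to $(j,3-a)$, with $j\ne i$. We say that it uses the edge $\{i,j\}$.

Define a symmetric zero-one matrix $G_t$ indexed by $\Omega^\ell\times\Omega^\ell$. Its entry at $((\alpha,\beta),(\alpha',\beta'))$ is one when $\alpha\to\alpha'$ and $\beta\to\beta'$ are moves that use two distinct edges, both present in layer $t$.

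By multilinearity, it suffices to consider $u,v,u',v'\in\{\pm1\}^n$. Regard $x=(u,v)$ and $x'=(u',v')$ as vectors indexed by $\Omega$, and let $\omega=(2n)^{-\ell}x^{\otimes\ell}\otimes x'^{\otimes\ell}$. This is a unit vector. The signs at unchanged coordinates cancel, so
$$
\omega^\top\Big(\sum_tG_t\Big)\omega=\frac{\ell^2}{n^2}\,\mathcal S(u,v,u',v'). \tag{C.1}
$$

The *load* of a tuple in layer $t$ is the sum, over its coordinates, of the degrees of the corresponding nodes. Put $\Delta=(\ell d+6)/\sqrt\delta$. Obtain $G'_t$ from $G_t$ by setting to zero every row and column $(\alpha,\beta)$ in which $\alpha$ or $\beta$ has load greater than $\Delta$. The matrix $G_t'$ depends only on layer $t$.

*The removed entries.* Let $R_t$ be $(2n)^{-2\ell}$ times the sum of the entries of $G_t-G'_t$. Then $|\omega^\top(G_t-G'_t)\omega|\le R_t$ for every $\omega$ as above.

To bound $\mathbb ER_t$, choose $(\alpha,\beta)$ uniformly and sum over the at most $\ell^2n^2$ choices of two coordinates and two destination nodes. The two edges are both present with probability at most $(d/n)^2$. Given their presence, and averaging over the unchanged coordinates, each of $\alpha,\beta,\alpha',\beta'$ has expected load at most $\ell d+2+4\ell/n\le\ell d+6$. Markov's inequality gives
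$$
\mathbb ER_t\le4\sqrt\delta\,\ell^2d^2.
$$

*The remaining entries.* The row sums of $G'_t$ are at most $\Delta^2$, and their expectations are at most $\ell^2d^2$. Bounding norms by row sums gives $\|G'_t\|\le\Delta^2$ and $\|\mathbb EG_t'^2\|\le\Delta^2\ell^2d^2$.

The matrices $G'_t$ commute with permutations of the coordinates of $\alpha$ and of $\beta$. They therefore preserve the subspace of vectors invariant under these permutations. This subspace contains every $\omega$, and its dimension is
$$
\binom{2n+\ell-1}{\ell}^2\le(3en/\ell)^{2\ell}\le e^q.
$$

Apply Lemma C.1 to $G'_t-\mathbb EG'_t$ on this subspace. Together with (C.1), this yields
$$
\frac{\ell^2}{n^2}\,\mathbb E\|\mathcal S-\mathbb E\mathcal S\|_\square\le C\big(\Delta\ell d\sqrt{Tq}+\Delta^2q\big)+8\sqrt\delta\,T\ell^2d^2 .
$$
Finally, $\Delta\sqrt q\le6\sqrt\delta\,\ell d\sqrt T$ and $\delta\le1$. So the right side is at most $C\sqrt\delta\,T\ell^2d^2$. $\qquad\blacksquare$

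### Proof of Theorem 4.4

Let $k'=\min(k_*,T/a_n)$ and $h=\log(en/k')$, where $a_n\to\infty$. Since $k'\ge k_*/a_n$, we may let $a_n$ grow so slowly that $k'\ge20\log n$ and $k'Td^2/h^2\to\infty$.

Take $\ell=\lfloor k'/(20h)\rfloor$, so that $\ell\ge\max\{1,k'/(40h)\}$. The function $\ell\log(3en/\ell)$ is increasing on $[1,n]$. Hence
$$
q\le2+\frac{k'}{10h}\big(h+\log(60h)\big)\le k',\qquad \delta\le a_n^{-1/2}+\frac{40h}{\sqrt{k'Td^2}}\to0 .
$$

Condition on labels for which every community has at least $\pi_0n/2$ nodes, an event of probability $1-o(1)$. Let $P_t$ be the $n\times n$ matrix with entries $(d/n)W_t(z_i,z_j)$, including the diagonal. Only $O(n^3)$ index quadruples have $i=j$, $i'=j'$ or $\{i,j\}=\{i',j'\}$. So Theorem 4.3 gives, uniformly over $u,v,u',v'\in[-1,1]^n$,
$$
\mathcal S(u,v,u',v')=\sum_t(u^\top P_tv)(u'^\top P_tv')+o_P(Tn^2d^2).
$$

Let $\Pi_y$ be the orthogonal projection onto vectors that are constant on the classes of $y$. Then $\Phi(y)=\sum_t\|\Pi_yP_t\Pi_y\|_F^2+o_P(Td^2)$, uniformly over admissible $y$. Since $\Phi(\hat z)\ge\Phi(z)$ and $\Pi_zP_t\Pi_z=P_t$, Pythagoras' theorem gives
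$$
\sum_t\|P_t-\Pi_{\hat z}P_t\Pi_{\hat z}\|_F^2=o_P(Td^2).
$$
By (2.2), rows of $\Theta=[P_1,\dots,P_T]$ from different communities have squared distance at least $\pi_0\lambda Td^2/(2n)$. Lemma C.2 completes the proof. All bounds are uniform over $\mathcal P_k(d,\lambda)$. $\qquad\blacksquare$

### Proof of Proposition 4.5

Condition on the labels as in the previous proof.

- In case (a), put $S_t=\langle(A^{(t)})^2\rangle$, $\bar d=d^2$ and $\Theta=\sum_tP_t^2$.
- In case (b), put $S_t=A^{(t)}$, $\bar d=d$ and $\Theta=\sum_tP_t$.

In both cases $S_t$ has nonnegative entries and expected row sums at most $\bar d$. Also, $\|\sum_t\mathbb ES_t-\Theta\|=O(T\bar d/n)$.

For an integer $\Delta\ge1$, a layer has a degree greater than $\Delta$ with probability at most $nd^\Delta$. Choose a constant $\Delta$ that makes this at most $n^{-3}/T$, and replace $S_t$ by zero on that event. This changes $S$ with probability at most $n^{-3}$, and changes its mean by at most $1/n$ in norm.

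The truncated matrices have row sums at most $\Delta^2$. Lemma C.1, with $B=2\Delta^2$, $\sigma^2=\Delta^2T\bar d$ and $q=2\lceil\log n\rceil$, gives $\|S-\Theta\|=o_P(T\bar d)$.

The matrix $\Theta$ has rank at most $K$ and at most $K$ distinct rows. So the best rank-$K$ approximation of $S$, and then its approximate $K$-means fit, are within $o_P(T\bar d)$ of $\Theta$ in Frobenius norm.

It remains to check that rows of $\Theta$ from different communities are at distance at least $cT\bar d/\sqrt n$. In case (b) this follows from the hypothesis. In case (a), (2.2) gives
$$
\Theta_{ii}-2\Theta_{ij}+\Theta_{jj}\ge\frac{\pi_0\lambda Td^2}{2n}\qquad\text{whenever }z_i\ne z_j.
$$
So rows $i$ and $j$ differ by at least half this amount at all coordinates of one community. Lemma C.2 now applies. $\qquad\blacksquare$
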